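\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Sf}{S_{\mathrm{free}}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Asymptotically Optimal Constrained Search at Every Risk Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained hierarchical reinforcement learning, an upper level search looks for a short sequence of waypoints whose total cost has Conditional Value at Risk (CVaR) at most $K$ at a risk level $\alpha$. The main theorem of Lu, Sinha and Varakantham states that their ConstrainedRRT* is asymptotically optimal for this task above a threshold on the connection radius. We show that, for every radius constant the theorem allows, that algorithm can run forever without finding a feasible path. We then give a search that is asymptotically optimal for every positive radius constant and for all $(\alpha,K)$ at once, under a slack condition that cannot be dropped. Our main quantitative result is the price of a small risk level. Put $\Lambda=\log(e/\alpha)$ and $D=\min\{\sqrt{\Lambda/\eps},1/\eps\}$. On $n$ waypoints with arbitrary independent edge costs, our search loses nothing in length and at most $\eps K$ in CVaR, in time $n^{3+o(1)}(\Lambda/\eps)^{O(D\log^2(1/\eps))}$. For fixed $\eps$ this is polynomial even if $\alpha$ is exponentially small. Under the Exponential Time Hypothesis, both branches of the exponent are optimal up to factors polylogarithmic in $1/\eps$, already in planar mazes.
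\end{abstract}

\section{Introduction}
An agent on a long mission has to spread a limited tolerance for hazards over its whole route. \citet{lu} address this with a two level method, CoSHRL. A goal conditioned Reinforcement Learning (RL) agent learns the length and the cost distribution of short moves. A sampling-based search, ConstrainedRRT*, then joins short moves into a route whose total cost satisfies a CVaR constraint. Their Theorem~1 states that this search is asymptotically optimal with constraints if its radius $\gamma(\log n/n)^{1/d}$ has
\begin{equation}\label{eq:gamma}
\gamma\ge \big(2(1+1/d)\big)^{1/d}\big(\mu(\Sf)/\tau_d\big)^{1/d},
\end{equation}
where $\mu$ is Lebesgue measure and $\tau_d$ is the volume of the unit ball.

A tree remembers one route to each waypoint. The shortest such route may already have used up budget that is needed later, so a constrained search has to remember alternatives. Under a CVaR constraint these alternatives differ in a whole distribution. In safety applications they differ in events of very small probability. This leads to the following question:
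\begin{itemize}
\item How much must a search compute to come within $\eps$ of the constrained optimum, and how does the answer grow as the risk level $\alpha$ tends to zero?
\end{itemize}

\head{Contributions:}
(1) We show that ConstrainedRRT* is not probabilistically complete for any $\gamma$ satisfying \eqref{eq:gamma}, so a valid theorem requires a different algorithm (Theorem~\ref{thm:fail}).
(2) We give a search that is asymptotically optimal with constraints for \emph{every} $\gamma>0$ and \emph{all} $(\alpha,K)$ simultaneously, together with a finite sample bound that does not depend on $\alpha$ (Theorem~\ref{thm:main}).
(3) Its core is a deterministic approximation scheme for arbitrary graphs whose time, for fixed $\eps$, is polynomial in $\log(1/\alpha)$ (Theorem~\ref{thm:graph}).
(4) We prove conditional lower bounds that match its exponent, up to factors polylogarithmic in $1/\eps$, both for moderate and for exponentially small $\alpha$ (Theorem~\ref{thm:lower}).

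\head{Related Work:} \textit{Sampling-based search.} RRT* and the notion of asymptotic optimality are due to \citet{kf}. \citet{revisit} found a gap in the original proof and proved a version with radius of order $(\log n/n)^{1/(d+1)}$. The failure in Theorem~\ref{thm:fail} is of another kind: it occurs because the tree does find short routes. For unconstrained roadmaps, \citet{critical} use percolation to get near-optimality at radii of order $n^{-1/d}$, and our roadmap lemma is an elementary argument in that spirit. \citet{hauser} obtain optimality by adding a scalar accumulated cost to the state. \citet{smo} keep several representatives, grouped by the Wasserstein distance between state distributions, and prove asymptotic near-Pareto-optimality for failure probability and expected cost. They allow far more general dynamics than we do, but bound the number of segments in advance and do not treat the CVaR of accumulated cost.

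\textit{Stochastic shortest paths.} \citet{pm} give exact labeling algorithms for shortest paths under a risk constraint with independent edge costs. The closest approximation schemes for general distributions are those of \citet{ld} and \citet{ly}, which optimize an expected utility up to an \emph{additive} error. An additive error is multiplied by $1/\alpha$ in the CVaR formula \eqref{eq:cvar}, so this route leads to time $n^{\mathrm{poly}(1/(\alpha\eps))}$. We take from \citet{ly} the idea of setting a few edges aside and replacing the others by a compound Poisson variable. The new point is Lemma~\ref{lem:poisson}, where the error is purely multiplicative and the number of edges set aside does not depend on $\alpha$.

\textit{Other tools.} We use the stop-loss order \citep{ms}, geometric rounding of Pareto sets \citep{py}, and logarithmic moment generating functions as additive sizes \citep{krt}. Absorbing a factor $(\log n)^{k}$ into a parameterized running time follows \citet{lampis}. The square root in $D$ has the same origin as in the entropy of convex functions \citep{bronshtein}.

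\subsection{Problem Formulation}
The free space $\Sf\subset\mathbb{R}^d$, $d\ge2$, is bounded and open, and contains the start $s_O$ and the goal $s_G\ne s_O$. A \emph{path} is an absolutely continuous curve $\sigma$ on $[0,1]$ from $s_O$ to $s_G$. We use the distance $\int_0^1|\dot\sigma_1-\dot\sigma_2|$, which for curves with a common start is equivalent to the BV distance of \citet{kf}. All paths are required to have \emph{weak clearance}, that is, to be limits of paths lying in $\Sf$. A path has a length $\ell(\sigma)$, which is its negated reward, and a random cost $\mathbf C_\sigma\ge0$ with finite mean.

A \emph{waypoint path} consists of segments in $\Sf$ of length at most a fixed $\eta$. As in \citet{lu}, its cost is the sum of independent segment costs.

Write $\pi_X(t)=\E(X-t)_+$ for the \emph{stop-loss function} of $X$. For $\alpha\in(0,1]$ we use the definition of \citet{ru},
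\begin{equation}\label{eq:cvar}
\CVaR_\alpha(X)=\inf_t\{t+\pi_X(t)/\alpha\},
\end{equation}
which is the mean of the worst $\alpha$-fraction of outcomes. It is monotone, positively homogeneous, subadditive and at least $\E X$. Any $t$ with $\PP(X>t)\le\alpha\le\PP(X\ge t)$ is a minimizer. For $X\ge0$ there is a minimizer in $[0,\CVaR_\alpha(X)]$. The target of the search is
\[
L^*(\alpha,K)=\inf\{\ell(\sigma):\CVaR_\alpha(\mathbf C_\sigma)\le K\}.
\]
Throughout, $\eps\in(0,1/2]$ is an accuracy and
\[
\Lambda=\log(e/\alpha),\qquad D=\min\big\{\sqrt{\Lambda/\eps},\,1/\eps\big\}.
\]

\section{Approach}
We keep the lower level of CoSHRL and replace its upper level. The new search builds a roadmap and stores a small family of walks between each pair of its vertices.

\head{Lower Level Agent:} We treat this agent as an oracle for segment cost distributions. The search uses only the mean of each distribution and a histogram of it on $[0,2K]$ with $\mathrm{poly}(\Lambda/\eps)$ bins. Time counts oracle calls and operations on real numbers.

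The finite sample bound needs a link between the costs of nearby paths. For this we use \emph{hazard fields} $H(x)=(c(x),\nu_x)$, where $c(x)\ge0$ and $\nu_x$ is a measure on $(0,\infty)$. We assume that $H$ is measurable and bounded in the norm $|c|+\int y\,|\nu|(dy)$. The cost of $\sigma$ is $\int_\sigma c\,ds$ plus the sum of the points of a Poisson process with intensity $\int_\sigma\nu_x\,ds$. Thus $c$ models steady wear and $\nu$ models random incidents. A path is \emph{$\delta$-safe for $(\alpha,K)$} if it has distance at least $\delta$ from the complement of $\Sf$, and has $\CVaR_\alpha\le K$ in some field $\bar H$ such that $\bar H(x)\ge H(y)$ whenever $|x-y|\le\delta$. In words, it remains feasible when obstacles and hazards are thickened by $\delta$.

\head{Upper Level Agent:} The \emph{roadmap} with radius $r\le\eta$ has as vertices $s_O$, $s_G$ and $n$ independent uniform samples from $\Sf$. Its edges are all free segments of length at most $r$ between vertices.

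Algorithm~\ref{alg} works on any directed graph with $n$ vertices, lengths $\ell(e)\ge0$ and independent costs $X_e\ge0$. For a walk $Q$ let $X_Q=\sum_{e\in Q}X_e$, with independent copies for repeated edges. Other edge quantities are summed over walks and multisets of edges in the same way. The algorithm stores walks $Q$ together with certificates $U_\beta(Q)\ge\CVaR_\beta(X_Q)$. A query $(\beta,K')$ is answered by the shortest stored walk from $s_O$ to $s_G$ with $U_\beta(Q)\le K'$, if there is one.

\medskip\noindent\textit{Algorithm Description:} Scale costs so that $K=1/2$. We take $\eps$ to be a power of $1/2$ below an absolute constant and prove an error of $O(\eps)$ with an absolute implied constant. Shrinking $\eps$ by a constant factor then gives the stated guarantees. Set
\begin{gather*}
h=\eps^{24},\qquad a_0=\alpha\eps^{25},\qquad \theta_0=3/\eps,\qquad \theta_1=\theta_0\lceil\Lambda\rceil,\\
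i_1=\lceil\log_2n\rceil,\qquad i_2=23\log_2(1/\eps),\qquad \zeta=\eps/i_2,\qquad k=\lceil C_0D\log^2(1/\eps)\rceil,
\end{gather*}
where $C_0$ is a large constant. Let $[x]_{\xi,b}$ be the least number $b(1+\xi)^i$, $i=0,1,\dots$, that is at least $x$. For $x\ge0$ we have $x\le[x]_{\xi,b}\le(1+\xi)(x+b)$.

Each $X_e$ is first rounded to a variable $Y_e$. Values above $1$ are unchanged. A value in $[0,1]$ is moved to a neighboring multiple of $h/\lceil\Lambda\rceil$, independently and without bias. If the result exceeds $\eps^4$, it is then rounded up to a multiple of $\eps^5$. This is a deterministic operation on distributions. Split $Y_e$ into a fine part and a jump, and attach an additive statistic to each:
\begin{align*}
F_e&=Y_e\mathbf 1\{Y_e\le\eps^4\},& m_e(\theta)&=\theta^{-1}\log\E e^{\theta F_e},\\
J_e&=Y_e\mathbf 1\{Y_e>\eps^4\},& g_e(t)&=\pi_{J_e}(t).
\end{align*}

Stage 1 finds short walks with small values of $g$ and $m$ at a few test points. Stage 2 joins a bounded number of these walks and compares candidates by their stop-loss functions. There each walk $Q$ carries a variable $\hat Y_Q\ge Y_Q$, and concatenation adds these variables independently. A variable is stored as its mean and its masses on $[0,1]$. This representation is closed under convolution, and it determines $\pi_X(t)=\E X-t+\E(t-X)_+$ for $t\le1$. The set $T(f)$ in the algorithm is the set of at most $k$ interpolation points given by Lemma~\ref{lem:knots}.

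\begin{algorithm}[t]
\caption{SignatureSearch$(\alpha,K,\eps)$}\label{alg}
\DontPrintSemicolon
Let $\mathcal W_0$ consist of all single edges and the empty walk at each vertex\;
\textbf{Stage 1.} \For{all $T\subseteq h\mathbb Z\cap[0,1]$ and $\Theta\subseteq\mathbb Z\cap[\theta_0,\theta_1]$ with $|T|,|\Theta|\le k$}{
The coordinates of $Q$ are $g_Q(t)$, $t\in T$, and $m_Q(\theta)$, $\theta\in\Theta$. A walk is admissible if all its coordinates are at most $4$. Its signature lists $[x]_{\eps^2/i_1,\,a_0/(2n)}$ for each coordinate $x$\;
$\mathcal W_{T,\Theta}\gets\mathsf{Double}(\mathcal W_0,i_1)$\;}
\textbf{Stage 2.} Let $\mathcal W_1$ be the union of $\mathcal W_0$ and all $\mathcal W_{T,\Theta}$. For $Q\in\mathcal W_1$, obtain $\hat Y_Q$ from $Y_Q$ by rounding values in $[0,1]$ up to multiples of $h$\;
A walk is admissible if $\E\hat Y_Q\le1$. With $f=\pi_{\hat Y_Q}$, its signature consists of $T(f)$ and the values $[f(t)]_{\zeta,a_0}$, $t\in T(f)$\;
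\Return $\mathsf{Double}(\mathcal W_1,i_2)$, with $U_\beta(Q)=\min_{t\in[0,1]}\{t+\pi_{\hat Y_Q}(t)/\beta\}$\;
\BlankLine
$\mathsf{Double}(\mathcal W,i)$: repeat the following $i$ times and return $\mathcal W$. Form all admissible concatenations of two walks of $\mathcal W$. For each ordered pair of endpoints and each signature keep one shortest concatenation. The kept walks are the new $\mathcal W$\;
\end{algorithm}

The \emph{anytime search} is not told $\alpha$ or $K$. Whenever the number $n$ of samples is a power of two, $n\ge64$, it builds the roadmap with radius $\min\{\eta,\gamma(\log n/n)^{1/d}\}$ and runs Algorithm~\ref{alg} with
\[
\alpha_n=1/n,\qquad K_n=(\log n)^{1/4},\qquad \eps_n=(\log n)^{-1/2}.
\]
Queries are answered from the latest run. Let $L_n(\alpha,K)$ be the length of the answer after $n$ samples, or $\infty$ if there is none.

\head{Theoretical Results:} We begin with the reason for changing the algorithm.

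\medskip\noindent\textit{Background:} Until it has a solution, ConstrainedRRT* samples uniformly, as Informed RRT* does \citep{informed}. It moves the sample towards the nearest node until their distance is at most $\min\{\eta,\gamma(\log n/n)^{1/d}\}$, where $n$ is the number of nodes. (We read $n$ as $\max\{n,3\}$, since the formula vanishes at $n=1$.) Among the nodes within this radius, it takes as parent the one giving the shortest route that meets the constraint. If there is none, the sample is dropped. It then rewires neighbors whose routes become shorter and meet the constraint. A solution is recorded when a node is inserted within $\eta$ of the goal.

\begin{theorem}\label{thm:fail}
For every $\eta>0$ there is a planar problem without obstacles, with a deterministic Lipschitz cost rate and a path of cost strictly below $K$, such that the following holds. For every $\gamma$ satisfying \eqref{eq:gamma} and every $\alpha$, with positive probability ConstrainedRRT* never records a solution.
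\end{theorem}

\noindent\textit{Theoretical Results for the New Search:} We need only one side of the continuity that \citet{lu} assume of a robustly optimal path.

\begin{definition}
A path $\sigma$ is \emph{regular at level $\alpha$} if $\limsup_j\CVaR_\alpha(\mathbf C_{P_j})\le\CVaR_\alpha(\mathbf C_\sigma)$ whenever waypoint paths $P_j$ converge to $\sigma$ and their longest segments shrink to zero. Let $L^\circ(\alpha,K)$ be the infimum of $\ell(\sigma)$ over such paths with $\CVaR_\alpha(\mathbf C_\sigma)<K$. The pair $(\alpha,K)$ \emph{has slack} if $L^\circ(\alpha,K)=L^*(\alpha,K)$.
\end{definition}

Some condition of this kind is unavoidable. Suppose that the space is convex, cost equals length, and $K=|s_O-s_G|>\eta$. Then only the straight segment is feasible, and almost surely no sample lies on it.

\begin{theorem}[Asymptotic optimality with constraints]\label{thm:main}
Every answer of the search satisfies the constraint of its query. Moreover:
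\begin{enumerate}
\item[(a)] For every $\gamma>0$ the anytime search takes time $n^{3+o(1)}$ for $n$ samples. Almost surely, for all $\alpha\in(0,1]$ and $K>0$ simultaneously,
\[
L^*(\alpha,K)\le\liminf_nL_n(\alpha,K)\le\limsup_nL_n(\alpha,K)\le L^\circ(\alpha,K).
\]
In particular $L_n\to L^*$ for every pair with slack. In a continuous hazard field, for each $\alpha$, all but countably many $K$ have slack.
\item[(b)] In any hazard field, let $\sigma$ be $\delta$-safe for $(\alpha,(1-2\eps)K)$. Let $r\le\min\{\delta/2,\eta,\ell(\sigma)\}$, $p\in(0,1)$ and
\[
n\ge\frac{\mu(\Sf)}{\tau_d}\Big(\frac6{\eps r}\Big)^d\log\frac{3\ell(\sigma)}{rp}.
\]
Run Algorithm~\ref{alg} with parameters $(\alpha,K,\eps)$ on the roadmap of radius $r$. It takes time $n^{3+o(1)}(\Lambda/\eps)^{O(D\log^2(1/\eps))}$, and with probability at least $1-p$ it yields a path with $\CVaR_\alpha\le K$ and length at most $(1+\eps)\ell(\sigma)$.
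\end{enumerate}
\end{theorem}

Both parts rest on a statement about graphs that makes no assumption on the shape of the edge distributions.

\begin{theorem}\label{thm:graph}
On a directed graph with $n$ vertices, Algorithm~\ref{alg} takes time
\[
n^{3+o(1)}\,(\Lambda/\eps)^{O(D\log^2(1/\eps))}.
\]
Every stored walk has $U_\beta(Q)\ge\CVaR_\beta(X_Q)$ for all $\beta\in(0,1]$. For every walk $P$ with $\E X_P\le K$, some stored walk $Q$ with the same endpoints has $\ell(Q)\le\ell(P)$ and
\[
U_\beta(Q)\le\CVaR_\beta(X_P)+\eps K\quad\text{for all $\beta\in[\alpha,1]$ with }\CVaR_\beta(X_P)\le K.
\]
\end{theorem}

For the lower bounds, a \emph{gate instance} is a sequence of gates with $n$ doors in total. Each door has a compound Poisson cost with integer jumps. One door is chosen per gate, and the chosen costs are added independently. The \emph{gap problem} is to distinguish the case in which some choice has $\CVaR_\alpha\le(1-\eps)K$ from the case in which every choice has $\CVaR_\alpha>K$. A gate instance is both a graph and a planar maze. Any algorithm with the accuracy guarantee of Theorem~\ref{thm:graph} or of Theorem~\ref{thm:main}(b) solves the gap problem (Appendix~\ref{app:lower}).

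We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $m$ clauses has no $2^{o(m)}$ time algorithm \citep{ipz}. For randomized algorithms, read its randomized version.

\begin{theorem}\label{thm:lower}
Assume ETH.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, for every fixed rational $b\ge0$, the gap problem with $\alpha=2^{-\lceil\eps^{-b}\rceil}$ cannot be solved in time $n^{O(1)}\exp(O(D/\log^C(1/\eps)))$. Here $D=\Theta(\eps^{-\min\{(1+b)/2,\,1\}})$.
\item[(b)] If $\alpha$ is part of the input, the gap problem cannot be solved in time $f(\eps)(n\Lambda)^{o(\eps^{-1}/\log\eps^{-1})}$ for any function $f$.
\end{enumerate}
\end{theorem}

Full proofs are in the Appendix. The proof of Theorem~\ref{thm:graph} has three steps. (1) For each jump size we set aside the $\mathrm{poly}(1/\eps)$ edges most likely to produce it. The jumps of the other edges can then be made Poisson and independent of the fine parts. The reason is that an outcome which uses one edge twice is outweighed by the many outcomes which use an idle set-aside edge instead. (2) The resulting variable is controlled by $O(k)$ additive statistics, which Stage~1 preserves. (3) Only $\mathrm{poly}(1/\eps)$ pieces remain, so Stage~2 needs $O(\log(1/\eps))$ rounds whatever $n$ and $\alpha$ are.

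\section{Discussion}
A tree of shortest feasible routes does not suffice for constrained search, while a table of walks indexed by stop-loss signatures does. At a fixed risk level, the logarithm of the overhead needed for accuracy $\eps$ is about $\eps^{-1/2}$. It grows like $\sqrt{\log(1/\alpha)}$ until $\alpha$ is about $e^{-1/\eps}$. Beyond that point the time is polynomial in $\log(1/\alpha)$, of degree about $1/\eps$.

These are worst case results, and we report no experiments. The constants are large, the dependence on $n$ is cubic rather than that of a tree, and the exponents in our upper and lower bounds differ by powers of $\log(1/\eps)$. As in CoSHRL, the waypoints are fixed before execution, and the learned segment distributions are taken to be accurate and independent. For very small $\alpha$, learning those distributions may be harder than searching over them.

\begin{thebibliography}{99}\small
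\bibitem[Bronshtein(1976)]{bronshtein} Bronshtein, E.~M. 1976. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17.
\bibitem[Dinur(2007)]{dinur} Dinur, I. 2007. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3).
\bibitem[Gammell et~al.(2014)]{informed} Gammell, J.~D.; Srinivasa, S.~S.; and Barfoot, T.~D. 2014. Informed RRT*: Optimal sampling-based path planning focused via direct sampling of an admissible ellipsoidal heuristic. In \emph{IROS}.
\bibitem[Garey et~al.(1976)]{gjs} Garey, M.~R.; Johnson, D.~S.; and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1(3).
\bibitem[Hauser and Zhou(2016)]{hauser} Hauser, K.; and Zhou, Y. 2016. Asymptotically optimal planning by feasible kinodynamic planning in a state-cost space. \emph{IEEE Transactions on Robotics}, 32(6).
\bibitem[Impagliazzo et~al.(2001)]{ipz} Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4).
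\bibitem[Karaman and Frazzoli(2011)]{kf} Karaman, S.; and Frazzoli, E. 2011. Sampling-based algorithms for optimal motion planning. \emph{International Journal of Robotics Research}, 30(7).
\bibitem[Kleinberg et~al.(2000)]{krt} Kleinberg, J.; Rabani, Y.; and Tardos, \'E. 2000. Allocating bandwidth for bursty connections. \emph{SIAM Journal on Computing}, 30(1).
\bibitem[Lampis(2014)]{lampis} Lampis, M. 2014. Parameterized approximation schemes using graph widths. In \emph{ICALP}.
\bibitem[Li and Deshpande(2011)]{ld} Li, J.; and Deshpande, A. 2011. Maximizing expected utility for stochastic combinatorial optimization problems. In \emph{FOCS}.
\bibitem[Li and Yuan(2013)]{ly} Li, J.; and Yuan, W. 2013. Stochastic combinatorial optimization via Poisson approximation. In \emph{STOC}. arXiv:1211.1149.
\bibitem[Lu et~al.(2024)]{lu} Lu, Y.; Sinha, A.; and Varakantham, P. 2024. Handling long and richly constrained tasks through constrained hierarchical reinforcement learning. In \emph{AAAI}. arXiv:2302.10639.
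\bibitem[Marx(2010)]{marx} Marx, D. 2010. Can you beat treewidth? \emph{Theory of Computing}, 6.
\bibitem[Marx and Sidiropoulos(2014)]{marxsid} Marx, D.; and Sidiropoulos, A. 2014. The limited blessing of low dimensionality. In \emph{SoCG}.
\bibitem[M\"uller and Stoyan(2002)]{ms} M\"uller, A.; and Stoyan, D. 2002. \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.
\bibitem[Papadimitriou and Yannakakis(2000)]{py} Papadimitriou, C.~H.; and Yannakakis, M. 2000. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}.
\bibitem[Parmentier and Meunier(2014)]{pm} Parmentier, A.; and Meunier, F. 2014. Stochastic shortest paths and risk measures. arXiv:1408.0272.
\bibitem[Rockafellar and Uryasev(2000)]{ru} Rockafellar, R.~T.; and Uryasev, S. 2000. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2.
\bibitem[Solovey et~al.(2020)]{revisit} Solovey, K.; Janson, L.; Schmerling, E.; Frazzoli, E.; and Pavone, M. 2020. Revisiting the asymptotic optimality of RRT*. In \emph{ICRA}. arXiv:1909.09688.
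\bibitem[Solovey and Kleinbort(2018)]{critical} Solovey, K.; and Kleinbort, M. 2018. The critical radius in sampling-based motion planning. arXiv:1709.06290.
\bibitem[Vielmetti et~al.(2026)]{smo} Vielmetti, T.~M.; Cherenson, D.; and Panagou, D. 2026. Multi-objective kinodynamic planning in stochastic environments. arXiv:2607.19284.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:fail}}
\textit{The instance.} Choose the unit of length so that $\eta\le1$. The space is the rectangle $[0,33]\times[0,12]$ with coordinates $(x,y)$ and area $\mu$. Let $s_O=(\frac12,\frac12)$ and $s_G=(32,6)$. The hazard is
\[
\mathcal H=\big([1,2]\times[0,11]\big)\cup\big([3,4]\times[1,12]\big)\cup\big([5,30]\times[0,12]\big),
\]
and the cost rate is $c(s)=(1-100\operatorname{dist}(s,\mathcal H))_+$. Take any $K\in[25.5,26)$.

A path through the gaps in the first two bands can have cost $25.01<K$. Length and cost are continuous in the BV distance, and an optimal path exists by compactness and lower semicontinuity. The space is convex, so the robustness and clearance assumptions of \citet{lu} hold. We use two facts.
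\begin{enumerate}
\item[(i)] Every route of length at most $K$ meets the constraint, because $c\le1$.
\item[(ii)] A route from $s_O$ that reaches $x=4$ within length $20$ has paid at least $1$ by then. Otherwise it would visit $y>11$ and later $y<1$, which takes length more than $20.5$.
\end{enumerate}

\textit{An event of positive probability.} Let $z_1,z_2,\dots$ be independent uniform points, used as the samples until a solution is recorded. Put $\rho_i=\sqrt{3\mu\log i/(\pi i)}$. Let $g$ be small with $1/(2g)$ an integer. List the points of $(s_O+g\mathbb Z^2)\cap\{x\le8\}$ in the rectangle, other than $s_O$, by increasing $\ell_1$ distance from $s_O$. Let $i_0=\Theta(g^{-2})$ be their number. For small $g$, \eqref{eq:gamma} shows that the radius in iteration $i$ is at least $\rho_i$ if $i\ge10i_0$, and at least $\rho_{10i_0}\ge2g$ if $i\le10i_0$.

Let $E_1$ be the event that, for all $i\le i_0$, the sample $z_i$ is within $g^2$ of the $i$th listed point. It has positive probability. Let $E_2$ be the event that each $z_i$ with $i>10i_0$ is within $\rho_i$ of some $z_j$ with $i_0<j\le0.9i$. There are at least $0.7i$ such indices $j$. At least half of the disc of radius $\rho_i$ about $z_i$ lies in the rectangle, unless $z_i$ is within $\rho_i$ of two sides, in which case at least a quarter does. So the condition fails for $i$ with probability at most
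\[
i^{-1.05}+(4\rho_i^2/\mu)\,i^{-0.525}.
\]
This is summable, so $\PP(E_2)\ge1/2$ for small $g$. The two events are independent. Assume that both occur.

\textit{Nodes in a separating strip have short routes.} Each of the first $i_0$ samples is within $g+2g^2$ of an earlier node whose grid point is one step closer to $s_O$. By induction and (i), it is inserted unmoved, and its route has length at most $1+2g$ times the $\ell_1$ distance of its grid point from $s_O$. Rewiring never increases route lengths.

Now let $i>i_0$ and let $z_i$ have $x\le7$. Follow the links given by $E_2$ until the index is at most $10i_0$, and then step to the nearest of the first $i_0$ samples. The links from $E_2$ have total length $O(\rho_{10i_0})$ because the indices decrease geometrically, and the last step has length at most $2g$. For small $g$ the whole chain thus has length at most $1/4$. Each link is within the radius in force when its later endpoint is sampled. By induction along the chain and (i), all its points are inserted unmoved. The route to $z_i$ then has length at most $\|z_i-s_O\|_1+1\le19$.

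If instead $z_i$ has first coordinate $x>7$, some node is within $(x-8)_++2g$ of it. Its nearest node, and hence the moved sample, then has first coordinate above $6$. Therefore every node in the strip $4\le x\le5$ has a route of length at most $19$ at all times.

Edges have length at most $1$, so a route to a point within $\eta$ of the goal has a node in this strip. By (ii) the route pays at least $1$ before reaching $x=4$, and it pays at least $25$ in the last band. Since $26>K$, no node is ever inserted near the goal. \qed

\section{Proof of Theorem~\ref{thm:graph}}
For nonnegative nonincreasing functions on $[0,1]$ and $\xi,a\ge0$, write $f\preceq_{\xi,a}\tilde f$ if
\[
f(t)\le e^{\xi}\big(\tilde f(e^{-\xi}t)+a\big)\qquad\text{for all }t\in[0,1].
\]
For nonnegative random variables, $X\preceq_{\xi,a}Y$ means $\pi_X\preceq_{\xi,a}\pi_Y$. The relation persists if $\xi$ or $a$ is increased. By substitution it is transitive, with both parameters adding up.

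Let $Z_e$ be the sum of a Poisson$(1)$ number of independent copies of $J_e$, independent of all other variables. All sums of random variables in the next lemma have independent terms.

\begin{lemma}\label{lem:order}
(i) If $X\preceq_{\xi,a}Y$ and $X'\preceq_{\xi,a'}Y'$, then $X+X'\preceq_{\xi,a+a'}Y+Y'$.
(ii) $Y_A\preceq_{0,0}F_A+Z_A$ for every multiset $A$ of edges.
(iii) If $g_{A'}\preceq_{\xi,a}g_A$, then $Z_{A'}\preceq_{\xi,a}Z_A$.
\end{lemma}
\begin{proof}
(i) The first hypothesis reads $\pi_X(t)\le\pi_{e^\xi Y}(t)+e^\xi a$. It extends from $t=0$ to $t<0$, since both sides grow by $|t|$. Hence for $t\le1$,
\[
\pi_{X+X'}(t)=\E\,\pi_X(t-X')\le\pi_{e^\xi Y+X'}(t)+e^\xi a.
\]
Now condition on $Y$ and replace $X'$ in the same way.

(ii) For $t\ge0$ the function $(x-t)_+$ is superadditive on $x\ge0$. So $\pi_{F_e+Z_e}(t)\ge\pi_{F_e}(t)+\pi_{J_e}(t)=\pi_{Y_e}(t)$. Apply (i).

(iii) Let $\nu_A$ be the sum of the laws of $J_e$, $e\in A$, restricted to $(0,\infty)$. For large $N$, complete $\nu_A/N$ to a probability law by an atom at $0$. Its stop-loss function on $[0,1]$ is $g_A/N$. The laws built in this way from $A'$ and $A$ are related by $\preceq_{\xi,a/N}$, so their $N$-fold convolutions are related by $\preceq_{\xi,a}$. These converge weakly to the laws of $Z_{A'}$ and $Z_A$ and have constant means. Their stop-loss functions therefore converge.
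\end{proof}

The next lemma is the Poisson approximation. Its statement does not involve $\alpha$.

\begin{lemma}\label{lem:poisson}
Let $P$ be a set of edges with $\E Y_P\le1$. There is a partition $P=A\cup B$ with $|B|\le\eps^{-22}$ and
\[
Y_B+F_A+Z_A\preceq_{O(\eps),0}Y_P.
\]
\end{lemma}
\begin{proof}
For $t\le1$ and $y_i\ge0$,
\[
\Big(\sum_iy_i-t\Big)_+=\Big(\sum_i\min\{y_i,1\}-t\Big)_++\sum_i(y_i-1)_+.
\]
So clipping every $Y_e$ and every jump of $Z_A$ at $1$ lowers both stop-loss functions on $[0,1]$ by the same constant. We may thus assume $Y_e\le1$. There are then at most $\eps^{-5}$ jump sizes $j$, all multiples of $\eps^5$ in $(\eps^4,1]$. Put $q_e(j)=\PP(Y_e=j)$.

If $|P|\le\eps^{-17}$, take $B=P$. Otherwise let $B_j$ consist of $\eps^{-17}$ edges with the largest $q_e(j)$, and let $B=\bigcup_jB_j$. Put $q(j)=\min_{f\in B_j}q_f(j)$, so that $q_e(j)\le q(j)$ for all $e\in A$.

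The variable $Z_A$ is generated by independent Poisson numbers of \emph{points} $(e,j)$, $e\in A$, with means $q_e(j)$. Let $V$ be $Y_B+F_A+Z_A$ with each point contributing $j-\eps^5$ instead of $j$. Then $\E V\le1$ and $Y_B+F_A+Z_A\le V/(1-\eps)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\pi_V(t)\le(1+O(\eps))\,\pi_{Y_P}(t)\qquad(0\le t\le1).
\end{equation}
Fix $t$ and put $\phi(v)=(v-t)_+$. For $e\in A$, let $V_e$ be the contribution to $V$ of $F_e$ and of the points on $e$. A point on $e$ \emph{collides} if the rest of $V_e$ exceeds $\eps^5$. We split $\E\phi(V)$ into three parts. We use the identity $\E[N\chi(N)]=\E N\cdot\E\chi(N+1)$ for Poisson $N$.

\textit{Large totals.} Each independent term and each point contributes at most $1$ to $V$. Treating them one at a time gives $\E[V\chi(V)]\le\E V\cdot\E\chi(V+1)$ for nonnegative nondecreasing $\chi$. With $\chi(v)=(v-t-1)_+$ we get $\E[V(V-t-1)_+]\le\pi_V(t)$. On $V>1/\eps$ we have $V-t-1\ge\phi(V)/2$, so
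\begin{equation}\label{eq:p1}
\E[\phi(V);V>1/\eps]\le2\eps\,\pi_V(t).
\end{equation}

\textit{Collisions.} Put $M_j=\E[\phi(V+j-\eps^5);V\le1/\eps]$. On $V\le1/\eps$, at most $\eps^{-6}$ edges contribute more than $\eps^5$. Summing over colliding points and using the Poisson identity,
\begin{align*}
\E[\phi(V);V\le1/\eps,\text{ a point collides}]
&\le\sum_j\sum_{e\in A}q_e(j)\,\E[\phi(V+j-\eps^5);V\le1/\eps,V_e>\eps^5]\\
&\le\eps^{-6}\sum_jq(j)M_j.
\end{align*}
For $f\in B_j$ the variables $Y_f$ and $V-Y_f$ are independent, so
\begin{align*}
\E[\phi(V);Y_f=j,\,V-Y_f\le1/\eps]&=q_f(j)\,\E[\phi(V-Y_f+j);V-Y_f\le1/\eps]\\
&\ge q(j)\,\E[\phi(V+j-\eps^5);V\le1/\eps,\,Y_f\le\eps^5].
\end{align*}
Sum this over $f\in B_j$. In any outcome at most $2\eps^{-5}$ of the events on the left occur, since $j>\eps^4$. On $V\le1/\eps$, at least $\eps^{-17}-\eps^{-6}\ge\eps^{-17}/2$ of the events in the last expression occur. Hence $q(j)M_j\le4\eps^{12}\pi_V(t)$, and
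\begin{equation}\label{eq:p2}
\E[\phi(V);V\le1/\eps,\text{ a point collides}]\le4\eps\,\pi_V(t).
\end{equation}

\textit{No collisions.} Let $p_e=\sum_jq_e(j)$. From $\E Y_P\le1$ we get $\sum_ep_e\le\eps^{-4}$ and $q(j)\le\eps^{13}$. Thus $p_e\le\eps^8$ on $A$, and $\sum_{e\in A}p_e^2\le\eps^4$. Let $G_e$ be the event that no point on $e$ collides. On $G_e$, either $e$ has no point, or it has exactly one point $(e,j)$ and $V_e\le j$. For nonnegative nondecreasing $\chi$ we have $\E\chi(F_e)\le\E[\chi(Y_e)\mid Y_e\le\eps^4]$. Therefore
\[
\E[\chi(V_e);G_e]\le e^{-p_e}\Big(\E\chi(F_e)+\sum_jq_e(j)\chi(j)\Big)\le\frac{e^{-p_e}}{1-p_e}\E\chi(Y_e)\le e^{p_e^2}\,\E\chi(Y_e).
\]
The edges are independent, so we can apply this to one edge of $A$ at a time. This gives $\E[\phi(V);\text{no point collides}]\le e^{\eps^4}\pi_{Y_P}(t)$. Together with \eqref{eq:p1} and \eqref{eq:p2} we obtain $(1-6\eps)\pi_V(t)\le e^{\eps^4}\pi_{Y_P}(t)$, which is \eqref{eq:goal}.
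\end{proof}

The fine parts are handled by Cram\'er's exponential change of measure.

\begin{lemma}\label{lem:fine}
Let $\E F_A\le1$. There is a set $\Theta\subseteq\mathbb Z\cap[\theta_0,\theta_1]$ of size $O(D)$, with $m_A\le3$ on $\Theta$, such that every multiset $A'$ with $m_{A'}\le m_A+\eps$ on $\Theta$ satisfies $F_{A'}\preceq_{0,\eps\alpha}F_A+6\eps$.
\end{lemma}
\begin{proof}
Write $F=F_A$, $m=m_A$ and $\psi(\theta)=\theta m(\theta)=\log\E e^{\theta F}$. Under the law tilted by $e^{\theta F}$, the terms of $F$ stay independent and lie in $[0,\eps^4]$. The tilted mean is $\psi'(\theta)$, so the tilted variance satisfies $\psi''\le\eps^4\psi'$. The functions $m$ and $m_{A'}$ are nondecreasing, and
\begin{equation}\label{eq:m}
\E F\le m(\theta)\le\psi'(\theta)\le e^{\eps^4\theta}\,\E F.
\end{equation}
Among the integers $\theta\in[\theta_0,\theta_1]$ with $m(\theta)\le3$, put into $\Theta$ the largest one for each value of $\lfloor m(\theta)/\eps\rfloor$. Then $|\Theta|\le3/\eps+1$. If $\Lambda\le1/\eps$, then $\eps^4\theta_1=O(\eps^2)$, and \eqref{eq:m} gives $|\Theta|\le2$. In both cases $|\Theta|=O(D)$.

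Let $\theta\in[\theta_0,\theta_1]$ be a real number with $\psi'(\theta)\le2$. Then $\psi'\le3$ on $[\theta,\theta+1]$, so $m(\lceil\theta\rceil)\le m(\theta)+3/\theta\le m(\theta)+\eps\le3$. Hence some $\hat\theta\in\Theta$ has $\hat\theta\ge\theta$ and $m(\hat\theta)\le m(\theta)+2\eps$. It follows that $m_{A'}(\theta)\le m(\theta)+3\eps$. Since $y_+\le e^{\theta y}/\theta$,
\begin{equation}\label{eq:chernoff}
\pi_{F_{A'}}(s)\le\tfrac\eps3\,e^{\theta(m(\theta)+3\eps-s)}\qquad\text{for all real }s.
\end{equation}
By \eqref{eq:m}, $\psi'(\theta_0)\le\E F+\eps\le2$. Fix $t\in[0,1]$ and put $x=t-4\eps$. There are three cases.

Suppose $x<\psi'(\theta_0)$. Then $t<s:=\E F+5\eps$, and \eqref{eq:chernoff} at $\theta_0$ gives $\pi_{F_{A'}}(s)\le\eps$. Thus $\pi_{F_{A'}}(t)\le s-t+\eps=\E F+6\eps-t\le\pi_F(t-6\eps)$.

Suppose $x>\psi'(\theta_1)$. Then $x>m(\theta_1)$, and \eqref{eq:chernoff} at $\theta_1$ gives $\pi_{F_{A'}}(t)\le\eps e^{-\eps\theta_1}\le\eps\alpha$.

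Otherwise $x=\psi'(\theta)$ for some $\theta\in[\theta_0,\theta_1]$. The tilted variance is at most $\eps^4$, so $|F-x|\le\eps$ has tilted probability at least $1/2$. Undoing the tilt and using \eqref{eq:chernoff},
\[
\pi_F(t-6\eps)=\pi_F(x-2\eps)\ge\eps\,\PP(|F-x|\le\eps)\ge\tfrac\eps2\,e^{\theta(m(\theta)-x-\eps)}\ge\pi_{F_{A'}}(t).\qedhere
\]
\end{proof}

The quantity $D$ enters through the number of points needed to interpolate a stop-loss function. Let $I_Tf$ denote the piecewise linear interpolant of $f$ at the points of $T$.

\begin{lemma}\label{lem:knots}
Let $f:[0,1]\to[0,1]$ be convex, nonincreasing and linear between multiples of $h$. In time $\mathrm{poly}(\Lambda/\eps)$ one can find $T=T(f)\subseteq h\mathbb Z\cap[0,1]$, containing $0$ and $1$, with $|T|\le k$ and $I_Tf\preceq_{\zeta,a_0}f$.
\end{lemma}
\begin{proof}
Measure the argument of $f$ in units of $h$. The drops $s_j=f(j)-f(j+1)\in[0,1]$, $0\le j<1/h$, are nonincreasing. We divide the indices into blocks $\{p,\dots,q-1\}$, with $\{0\}$ a block of its own, and let $T$ consist of all the ends $p,q$. Interpolation is exact on blocks with one index. On the other blocks we show that
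\begin{equation}\label{eq:knot}
I_Tf(t)\le(1+\zeta)f\big(t/(1+\zeta)\big)+a_0,
\end{equation}
which implies the claim. Put $R=\log(1/(a_0h))=O(\Lambda\log(1/\eps))$.

If $R\zeta>1$, group the indices $j\ge1$ by $\lfloor\log_{1+v}j\rfloor$, where $v=\zeta/2$. A block with at least two indices has $q-p\le2(q-1-p)\le2vp$. For $t\in[p,q]$ this gives $I_Tf(t)\le f(p)\le f(t/(1+\zeta))$. There are $O(\zeta^{-1}\log(1/\eps))$ blocks.

If $R\zeta\le1$, put $u=\sqrt{R\zeta}$ and $v=\zeta/(2u)$. The indices $j\ge1$ with $s_j\le a_0h$ form one block, on which $f$ varies by at most $a_0$. Group the others by the pair $(\lfloor\log_{1+v}j\rfloor,\lfloor\log_{1+u}s_j\rfloor)$. Both entries are monotone in $j$, so the number of blocks is
\[
O\big(v^{-1}\log(1/h)+R/u\big)=O\big(\sqrt{R/\zeta}\,\log(1/\eps)\big).
\]
On such a block with at least two indices, for $t\in[p,q]$,
\[
I_Tf(t)-f(t)\le(q-p)(s_p-s_{q-1})\le2vp\cdot us_{q-1}\le\zeta ts_{q-1}.
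\]
All drops to the left of $q$ are at least $s_{q-1}$, so $(1+\zeta)f(t/(1+\zeta))\ge f(t)+\zeta ts_{q-1}$. This proves \eqref{eq:knot}.

In both cases $|T|=O(\min\{\sqrt{R/\zeta},1/\zeta\}\log(1/\eps))=O(D\log^2(1/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\textit{Rounding and certificates.} Let $Y'_e$ be $X_e$ after the unbiased rounding to multiples of $u=h/\lceil\Lambda\rceil$. Then $Y'_e\le Y_e\le(1+\eps)Y'_e$. Jensen's inequality gives $\pi_{X_Q}\le\pi_{Y'_Q}\le\pi_{\hat Y_Q}$, so $U_\beta(Q)\ge\CVaR_\beta(X_Q)$.

In the other direction, $e^\eps-1\le\eps(1+\eps)$ gives $\E[e^{\eps Y'_e/u}\mid X_e]\le e^{\eps(1+\eps)X_e/u}$. So $W=Y'_P-(1+\eps)X_P$ has $\E e^{\theta W}\le1$ for $\theta=\eps/u$. Use $y_+\le e^{\theta y-1}/\theta$ and $t=(\log(1/\beta)-1)/\theta$ in \eqref{eq:cvar}. This gives $\CVaR_\beta(W)\le\log(1/\beta)/\theta\le\eps$ for $\beta\ge\alpha$. Hence
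\begin{equation}\label{eq:round}
\CVaR_\beta(Y_P)\le\CVaR_\beta(X_P)+O(\eps)\quad\text{if }\beta\ge\alpha\text{ and }\CVaR_\beta(X_P)\le\tfrac12.
\end{equation}

\textit{Stage 1.} Deleting cycles increases neither length nor cost, so let $P$ be simple. By \eqref{eq:round} at $\beta=1$, $\E Y_P\le\frac12+O(\eps)\le1$. Take $P=A\cup B$ from Lemma~\ref{lem:poisson}, $\Theta$ from Lemma~\ref{lem:fine} and $T=T(g_A)$. The edges of $B$ cut $A$ into at most $\eps^{-22}+1$ runs of consecutive edges.

Consider the call of $\mathsf{Double}$ for $(T,\Theta)$, and put $\xi=\eps^2/i_1$ and $b=a_0/(2n)$. Pad a run with empty walks to $2^{i_1}$ items. We claim that after $i$ rounds each aligned block of $2^i$ items has a stored substitute with the same endpoints and no greater length, in which each coordinate $x$ of the block is replaced by at most
\[
(1+\xi)^i\big(x+(2^i-1)b\big).
\]
Indeed, $x\le3$, so the concatenation of the substitutes for the two halves is admissible. The walk kept for its signature is no longer, and the inequality $[y]_{\xi,b}\le(1+\xi)(y+b)$ completes the induction.

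Replace every run by its substitute. Let $A'$ be the multiset of edges in the substitutes, and let $P'$ be the resulting walk. Then $\ell(P')\le\ell(P)$, and $P'$ is a concatenation of at most $2\eps^{-22}+1\le2^{i_2}$ members of $\mathcal W_1$. Summing over runs,
\[
g_{A'}\le e^{\eps^2}(g_A+\eps^2\alpha)\ \text{ on }T,\qquad m_{A'}\le e^{\eps^2}(m_A+\eps^2)\le m_A+\eps\ \text{ on }\Theta.
\]
By convexity, $g_{A'}\le I_Tg_{A'}\le e^{\eps^2}(I_Tg_A+\eps^2\alpha)$ on all of $[0,1]$. Lemma~\ref{lem:knots} and Lemma~\ref{lem:order}(iii) give $Z_{A'}\preceq_{\eps,\eps\alpha}Z_A$. Lemmas~\ref{lem:order}, \ref{lem:fine} and~\ref{lem:poisson} now yield
\begin{equation}\label{eq:chain}
Y_{P'}\preceq_{0,0}Y_B+F_{A'}+Z_{A'}\preceq_{\eps,2\eps\alpha}Y_B+F_A+Z_A+6\eps\preceq_{O(\eps),0}Y_P+6\eps.
\end{equation}

\textit{Stage 2.} Pad $P'$ with empty walks to $2^{i_2}=\eps^{-23}$ members of $\mathcal W_1$. Let $\hat Y$ be the sum of their rounded variables. Then $\hat Y\le Y_{P'}+\eps$, and \eqref{eq:chain} at $t=0$ gives $\E\hat Y\le\frac12+O(\eps)$.

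If two stop-loss functions $f,\tilde f$ have the same signature, with point set $T$, then $f\le I_Tf\le(1+\zeta)(I_T\tilde f+a_0)$. By Lemma~\ref{lem:knots}, $f\preceq_{2\zeta,2a_0}\tilde f$. Induction with Lemma~\ref{lem:order}(i) shows that after $i$ rounds each aligned block of $2^i$ members has a stored substitute, with the same endpoints and no greater length, whose variable is related to the block's sum by $\preceq_{2i\zeta,\,2(2^i-1)a_0}$. The concatenations used in this induction have mean at most $\frac12+O(\eps)$, so they are admissible. At $i=i_2$ we obtain a stored walk $Q$ with $\ell(Q)\le\ell(P)$ and
\[
\hat Y_Q\preceq_{C\eps,C\eps\alpha}Y_P+7\eps
\]
for an absolute constant $C$.

Let $\beta\ge\alpha$ and $\CVaR_\beta(X_P)\le\frac12$. By \eqref{eq:round}, formula \eqref{eq:cvar} for $Y_P+7\eps$ at level $\beta$ has a minimizer $t\in[0,\frac12+O(\eps)]$. So $e^{C\eps}t\le1$, and evaluating at this point gives
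\[
U_\beta(Q)\le e^{C\eps}\big(\CVaR_\beta(Y_P)+7\eps+C\eps\alpha/\beta\big)\le\CVaR_\beta(X_P)+O(\eps).
\]

\textit{Time.} There are $(\Lambda/\eps)^{O(k)}$ pairs $(T,\Theta)$. In either stage a signature has $O(k)$ entries, each with $(\eps^{-1}\Lambda\log n)^{O(1)}$ possible values. A round examines all triples of vertices and all pairs of stored walks joining them, at a cost of $\mathrm{poly}(\eps^{-1}\Lambda\log n)$ per pair. The total is $n^3(\eps^{-1}\Lambda\log n)^{O(k)}$. If $k\le\sqrt{\log n}$, then $(\log n)^{O(k)}=n^{o(1)}$. Otherwise $(\log n)^{O(k)}\le k^{O(k)}\le\eps^{-O(k)}$. This gives the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{lemma}\label{lem:road}
Let $\gamma>0$ and let $n$ run through the powers of two. Almost surely, every path is the limit of a sequence of walks $P_n$ from $s_O$ to $s_G$ in the roadmaps of radius $r=\gamma(\log n/n)^{1/d}$.
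\end{lemma}
\begin{proof}
Polygonal paths in $\Sf$ with rational inner vertices, rational break times and no degenerate segment form a countable dense set of paths. Fix one of them, $\sigma$, and a rational $\kappa\in(0,1/10)$. It suffices to show that almost surely, for all large $n$, some roadmap walk is within $O(\kappa\ell(\sigma))$ of $\sigma$.

Put $c=\tau_d(\kappa\gamma)^d/\mu(\Sf)$, $b=\lceil2/c\rceil$ and $w=\lceil(b+1)/\kappa\rceil$. For a segment $[y,z]$ of $\sigma$, let $N=\lceil3|z-y|/r\rceil$ and $v=(z-y)/N$. Let $v'$ be orthogonal to $v$ and of the same length, which lies in $[r/4,r/3]$ for large $n$. Place balls of radius $\kappa r$ at the points $y+iv+jv'$, in columns $0\le i\le N$ and rows $0\le j\le b$. They are disjoint, and for large $n$ their convex hull lies in $\Sf$. Samples in adjacent balls are joined by roadmap edges.

Any $q$ given balls are all empty with probability at most $n^{-cq}$. So, outside an event of probability $O(Nn^{-2}+n^{-c})$, the first and last columns have no empty ball, and any $3w$ consecutive columns have at most $b$ empty balls. These probabilities are summable over powers of two. By the Borel--Cantelli lemma, both properties almost surely hold for all segments of $\sigma$ and all large $n$.

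Call a column full if it has no empty ball. Among any $b+1$ consecutive columns one is full. We can therefore greedily choose full columns $0=i_0<i_1<\dots=N$ with gaps in $[w,3w)$. Between two consecutive chosen columns, one of the $b+1$ rows has no empty ball. Walk up the first column to that row, along the row, and down the second column to row $0$. Consecutive segments of $\sigma$ share the ball at their common vertex, and at the two ends we use $s_O$ and $s_G$ themselves.

Each of the $N$ forward steps differs from $v$ by at most $2\kappa r$. There are at most $2bN/w\le2\kappa N$ sideways steps, each of length at most $r$. Give each forward step the time slot of the corresponding piece of the segment, apart from an arbitrarily small share for the sideways steps. The segment then contributes $O(\kappa Nr)=O(\kappa|z-y|)$ to the distance from $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
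The certificates of Theorem~\ref{thm:graph} make every answer feasible. In particular $L_n\ge L^*$.

(a) With the parameters of the anytime search, $\Lambda=O(\log n)$ and $D\le\sqrt{\log n}$. Each run thus takes time $n^{3+o(1)}$, and so do all runs up to $n$ together.

Work on the event of Lemma~\ref{lem:road}, which does not depend on $(\alpha,K)$. Let $\sigma$ be regular at level $\alpha$ with $\CVaR_\alpha(\mathbf C_\sigma)<K$, and let $P_n\to\sigma$ be roadmap walks. For large $n$ we have $\alpha\ge\alpha_n$, $K\le K_n$ and $\CVaR_\alpha(\mathbf C_{P_n})+\eps_nK_n\le K$. Theorem~\ref{thm:graph} then gives $L_n(\alpha,K)\le\ell(P_n)\to\ell(\sigma)$. Taking the infimum over $\sigma$ gives $\limsup L_n\le L^\circ$.

Let $H$ be a continuous hazard field and let $P_j\to\sigma$. The curves converge uniformly and their speeds converge in $L^1$, so $\int_{P_j}H\,ds\to\int_\sigma H\,ds$ in norm. Couple the two Poisson processes through the minimum of their intensities. Then $\E|\mathbf C_{P_j}-\mathbf C_\sigma|\to0$, and the CVaRs converge by \eqref{eq:cvar}. So every path is regular, and $L^\circ(\alpha,K)=\inf_{K'<K}L^*(\alpha,K')$. A monotone function equals its left limit outside a countable set.

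(b) We use the usual covering of a path by balls \citep{kf}. Cut $\sigma$ into $\lceil2\ell(\sigma)/r\rceil\le3\ell(\sigma)/r$ arcs of equal length $s\in[r/3,r/2]$. By the union bound, with probability at least $1-p$ each inner cut point has a sample within $\eps r/6$. Join $s_O$, these samples and $s_G$ in order. Each chord has length at most $s+\eps r/3\le(1+\eps)s\le r$. Each of its points is within $s+\eps r/6<\delta$ of each point of the corresponding arc. So the chords form a roadmap walk $P$ with
\[
\ell(P)\le(1+\eps)\ell(\sigma),\qquad\int_PH\,ds\le(1+\eps)\int_\sigma\bar H\,ds.
\]

Multiplying a hazard field by $\lambda\ge1$ multiplies the CVaR of a path by at most $\lambda$. To see this, let $(\Xi_\lambda)$ be the process with stationary independent increments for which $\Xi_1$ is the cost of the path. Exchangeability of the increments gives $\Xi_\lambda/\lambda=\E[\Xi_1\mid\Xi_\lambda]$, and Jensen's inequality applies in \eqref{eq:cvar}. Hence
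\[
\CVaR_\alpha(\mathbf C_P)\le(1+\eps)(1-2\eps)K\le(1-\eps)K.
\]
Theorem~\ref{thm:graph} gives a stored walk $Q$ with $\ell(Q)\le\ell(P)$ and $U_\alpha(Q)\le K$, within the stated time.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\textit{Gate instances as graphs and mazes.} As a graph, a gate is a bundle of parallel edges, which may be subdivided. The guarantee of Theorem~\ref{thm:graph} then decides the gap problem.

As a maze, gate $v$ is a wall across a rectangular room, occupying $2v-1\le x\le2v$. Its $i$th door is the unit square with $2i-2<y<2i-1$. The door carries a constant hazard field, equal to the jump intensity of its cost, and the field is zero elsewhere. The start and goal lie at opposite ends of the room. Every path crosses each wall through some door, so its cost stochastically dominates that of some choice of doors. Conversely, a choice is realized by a path that crosses its doors horizontally through their centers and changes height halfway between walls. Thickening the hazards by $\delta=\eps/5$ multiplies the intensity of this path by $1+2\delta$, and hence its CVaR by at most $1+2\delta$. So a choice with CVaR at most $(1-\eps)K$ gives a path that is $\delta$-safe for $(\alpha,(1-2\eps/5)K)$. The area and the path length are $O(n^2)$. A planner with the guarantee of Theorem~\ref{thm:main}(b), run with accuracy $\eps/5$, thus decides the gap problem.

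\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\textit{The starting problem.} The quasi-linear PCP theorem \citep{dinur} maps a 3-CNF formula with $m$ clauses, in polynomial time, to one with $m\log^{O(1)}m$ clauses. Satisfiability is preserved, and in the unsatisfiable case every assignment violates a constant fraction of the new clauses. Next apply the gadget of \citet{gjs}. It replaces a clause by ten clauses of at most two literals with one new variable, of which the best extension satisfies seven if the clause holds and six otherwise. Finally replace each two-literal clause by its three mutually exclusive satisfying conjunctions, and each unit clause $l$ by $l\wedge l$.

We obtain $N=m\log^{O(1)}m$ conjunctions of two literals, a number $u_0\le N$ and an absolute constant $g>0$ with the following property. Let $u(x)$ count the conjunctions violated by an assignment $x$. Then $\min_xu(x)\le u_0$ in the satisfiable case, and $\min_xu(x)\ge u_0+gN$ otherwise.

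\textit{The gates.} Let $\alpha\le1/2$ and let $c>0$ be a small constant. Implied constants do not depend on $c$ until we fix it. Put
\[
T=6N+3,\qquad\lambda=\min\{\Lambda/2,T\},\qquad w=\frac cN\sqrt{\alpha\lambda e^\lambda},\qquad w_a=we^{-\lambda a/T}.
\]
Since $\alpha\lambda e^\lambda\le\alpha e^{\Lambda}=e$, we have $Nw\le2c$.

Attach the two literals of conjunction $i$ to the \emph{sites} $3i$ and $T-3i$. The sites are $3,6,\dots,6N$. Site $a$ emits a Poisson$(w_a)$ number of jumps. A jump has size $a$ if the literal at $a$ is true, and size $a\pm1$ with equal probabilities if it is false. Each variable has a gate with one door per truth value, carrying the jumps of all sites of that variable. Let $Y_x$ be the sum of all these jumps under the assignment $x$. Let $Y_0$ be the sum when every jump has its nominal size $a$. All these variables have the same mean, and their total intensity is $W\le4c$.

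One more gate has a single door. It emits $M$ jumps of size $T$, where $M$ is Poisson with mean $p=-\log(1-\alpha)\in[\alpha,2\alpha]$. The total cost is $X_x=Y_x+TM$. Put also $X_0=Y_0+TM$.

\textit{The value at risk is $T$.} At most $(2N)^{j-1}$ ordered $j$-tuples of sites have a given sum $s$. So for $j\ge2$,
\begin{equation}\label{eq:tuples}
\frac1{j!}\sum_{a_1+\dots+a_j=s}w_{a_1}\cdots w_{a_j}\le\frac{(4c)^{j-2}}{j!}\cdot\frac{2c^2\alpha\lambda}{N}\,e^{-\lambda(s-T)/T}.
\end{equation}
The left side times $e^{-W}$ is the probability of exactly $j$ jumps with nominal sum $s$. A single jump is smaller than $T$, and $j$ jumps can exceed $T$ only if $s>T-j$. Summing \eqref{eq:tuples} and using $\frac12\le\lambda\le T$ gives
\[
\PP(Y_x>T)=O(c^2\alpha),\qquad\PP(Y_0>T)=O(c^2\alpha),\qquad\pi_{Y_0}(T)=O(\alpha T).
\]
Now $\PP(X_x\ge T)\ge\PP(M\ge1)=\alpha$. For small $c$,
\[
\PP(X_x>T)\le\alpha-\PP(M=1)\PP(Y_x=0)+\PP(Y_x>T)=\alpha-p(1-\alpha)e^{-W}+O(c^2\alpha)\le\alpha.
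\]
So $t=T$ is a minimizer in \eqref{eq:cvar}, and
\begin{equation}\label{eq:pin}
\CVaR_\alpha(X_x)=T+\frac{1-\alpha}\alpha\,\pi_{Y_x}(T)+\frac{T(p-\alpha)}\alpha+\E Y_0.
\end{equation}
The same formula holds for $X_0$, so $K_0:=\CVaR_\alpha(X_0)=\Theta(T)$.

\textit{The CVaR counts violated conjunctions.} Condition on $j$ jumps with given sites, of nominal sum $s$. The perturbations by $\pm1$ are centered and have total size at most $j$. They raise the expectation of $(\,\cdot-T)_+$ by an amount in $[0,j]$, which is zero if $|s-T|\ge j$.

For $j=1$ this amount is always zero. For $j=2$ it is zero unless $s=T$, because $s-T$ is a multiple of $3$. If $s=T$, the two jumps come from the two sites of one conjunction. The amount is then $0$ if both literals are true, and exactly $1/2$ if one or both are false. By \eqref{eq:tuples}, all $j\ge3$ together contribute $O(c^3\alpha\lambda/N)$. Since $w_aw_{T-a}=c^2\alpha\lambda/N^2$, formula \eqref{eq:pin} becomes
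\[
\CVaR_\alpha(X_x)=K_0+\omega\big(u(x)+O(cN)\big),\qquad\omega=\frac{(1-\alpha)e^{-W}c^2\lambda}{2N^2}.
\]
Fix $c$ so that the error $O(cN)$ is at most $gN/4$, and put $K=K_0+\omega(u_0+gN/2)=\Theta(N)$. The optimum is at most $K-\omega gN/4$ in the satisfiable case, and at least $K+\omega gN/4$ otherwise. The relative margin is
\[
\Omega(\lambda/N^2)=\Omega\big(\min\{\Lambda/N^2,\,1/N\}\big).
\]
It exceeds $2\eps$ once $D\ge C_1N$, for an absolute constant $C_1$.

Take the largest power of $1/2$ as $\eps$ for which $D\ge C_1N$, with $\alpha=2^{-\lceil\eps^{-b}\rceil}$. Then $D=O(N)$, and $1/\eps$ and $\Lambda$ are polynomial in $N$. Changing the intensities by a total of $\Delta$ changes the CVaR by at most $\Delta T/\alpha$, so polynomially many bits suffice for them. By \eqref{eq:pin}, $K_0$ is determined by $\E Y_0$ and the masses of $Y_0$ on $[0,T]$. These can be computed to polynomially many bits with at most $T$ convolutions. The reduction thus takes polynomial time. For $C$ large, an algorithm as in (a) would decide 3-SAT in time $\exp(O(N/\log^CN))=2^{o(m)}$.
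\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\citet{marx} proves that, under ETH, Partitioned Subgraph Isomorphism with a pattern of $k$ edges and a host graph of $q$ vertices has no $f(k)q^{o(k/\log k)}$ time algorithm. Such an instance is a system of $k$ binary constraints on at most $2k$ variables with values in $\{1,\dots,q\}$.

Create a gate for each variable, with a door for each value. Create a gate for each constraint, with a door for each allowed pair of values. A choice of doors is a solution exactly when $2k$ equalities hold between values chosen at different gates. Following an idea of \citet{marxsid}, we work with inequalities instead. Write the equalities as $N=4k$ conditions $y_i\ge y_i'$, where each of $y_i,y'_i$ is determined by one gate. Put
\[
T=6N+1,\quad a_i=2N+i,\quad\Gamma=4(N+1),\quad G=2(4\Gamma^q)^{T+1},\quad\alpha=2(N+1)G^{-T}.
\]
The door that determines $y_i$ emits jumps of size $a_i$ with intensity $G^{-a_i}\Gamma^{-y_i}$. The door that determines $y_i'$ emits jumps of size $T-a_i$ with intensity $G^{-(T-a_i)}\Gamma^{y'_i}$.

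Let $X$ be the total cost of a choice. The jump sizes are $2N+1,\dots,4N$, each occurring once. Size $a$ has intensity at most $(\Gamma^q/G)^a$, so the total intensity $W$ is at most $1/2$. One jump is smaller than $T$ and three jumps exceed $T$. Hence
\[
\PP(X=T)=e^{-W}G^{-T}\sum_{i=1}^N\Gamma^{y_i'-y_i}.
\]
An integer $s$ has fewer than $2^s$ compositions, and $s\le2^s$. Therefore
\[
\E[X;X>T]\le\sum_{s>T}(4\Gamma^q/G)^s\le2(4\Gamma^q/G)^{T+1}=G^{-T}.
\]
If all the inequalities hold, then $\pi_X(T-1)\le(N+1)G^{-T}=\alpha/2$, and so $\CVaR_\alpha(X)\le T-\frac12$. If one of them fails, then $\PP(X=T)\ge\frac12\Gamma G^{-T}=\alpha$, and so $\CVaR_\alpha(X)\ge T$.

The gap problem with $K=T-\frac14$ and $\eps=1/(4T)=\Theta(1/k)$ therefore decides the instance. The construction takes polynomial time, with $n=O(kq^2)$ and $\Lambda=O(k^3q)$. An algorithm as in (b) would run in time $f'(k)q^{o(k/\log k)}$ for some function $f'$, contradicting Marx's theorem.
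\end{proof}

\end{document}
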